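# Bounded penalty parameters in an augmented Lagrangian method for packing and other reverse convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The penalty parameters of safeguarded augmented Lagrangian methods are usually proved to be bounded under second-order conditions, which fail for many packing problems. We consider problems whose objective and constraint functions are concave with locally Lipschitz gradients, and whose subproblems are constrained to a polytope. The subproblems are solved by warm-started projected gradient steps, with step sizes inversely proportional to the penalty parameter and tolerances tied to the previous KKT residual. For nonquadratic data, a relative stopping test is added. We prove that the penalty parameters are bounded whenever the multiplier safeguards are eventually inactive. No second-order condition, uniqueness of multipliers or convergence of the iterates is assumed. For spreading points in a polytope, any safeguard greater than one suffices, from every initial point. If the subproblems of this packing problem are instead solved globally, starting from null multipliers, the penalty parameters diverge whenever the number of points exceeds the dimension by at least two.

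**Keywords:** nonlinear programming; augmented Lagrangian methods; penalty parameters; reverse convex constraints; packing problems

**AMS Subject Classifications:** 90C30; 90C26; 65K05

## 1. Introduction

This paper deals with the reverse convex problem

$$\text{Minimize } f(x)\quad\text{subject to}\quad g(x)\le 0,\quad x\in\Omega, \tag{1}$$

where $\Omega\subset\mathbb R^n$ is a polytope and $f,g_1,\dots,g_m$ are smooth and concave. The constraints $g(x)\le0$ are penalized, while $\Omega$ is kept in the subproblems. Linear equations may be included in $\Omega$ or written as pairs of inequalities.

The leading example is the location of $n_p\ge2$ points in a polytope $Q\subset\mathbb R^{n_d}$:

$$\text{Maximize } d\quad\text{subject to}\quad \|p_i-p_j\|^2\ge d\ \ (i<j),\qquad p_1,\dots,p_{n_p}\in Q. \tag{2}$$

When $Q$ is a square, this is the classical problem of packing equal circles.

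Safeguarded augmented Lagrangian methods [1] increase the penalty parameter when a measure of progress fails to decrease by a fixed factor. Birgin, Fernández and Martínez [4] used the Karush–Kuhn–Tucker (KKT) residual as this measure. With suitable tolerances and inactive safeguards, they proved that only finitely many increases occur if the iterates converge to a point that satisfies the Mangasarian–Fromovitz condition, has a unique multiplier and fulfils the second-order sufficient condition. Their last experiments concern (2), with a curved container in place of $Q$.

Packing problems often violate these hypotheses. For four points at the corners of a square, each side by itself supports a vector of multipliers. In the optimal arrangement of seven points in a square, one point is free to move [19], so the solution is not isolated. We ask whether the penalty parameters remain bounded on such problems nevertheless.

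Later results do not settle this question. Fernández and Solodov [11] removed the constraint qualification and the uniqueness of the multiplier, keeping second-order sufficiency. Izmailov, Kurennoy and Solodov [13] work near a noncritical multiplier, and Kanzow and Steck [16] assume a primal-dual error bound around the limit point. Each of these hypotheses fails if one point of the packing is free. Rockafellar's analysis [18] is local and requires variational sufficiency. The local dual error bound of Zhu and Li [20] requires linear independence and strict complementarity. The results in [2,15] need only weak constraint qualifications, but they bound the multipliers and not the penalty parameters. Primal-dual methods for sphere packing are also studied in [8].

We give an affirmative answer for subproblems solved by warm-started projected gradient steps. Theorem 3.1 differs from the boundedness theorem of [4] in the following respects.

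1. Nothing is assumed about the limit points. They may be nonisolated, have unbounded sets of multipliers, or fail to be local minimizers. The iterates are not assumed to converge.
2. For quadratic data, the algorithm and the tolerances of [4] are admissible without change. For other concave data, we add a relative test that may stop the inner solver earlier.
3. The assumption that the safeguards are eventually inactive is kept in general. For (2), it can be replaced by the choice of a safeguard greater than one (Theorem 4.1).

In exchange, we require concavity, a polyhedral $\Omega$ and a specific inner solver. Some restriction on the solver is necessary (Proposition 4.1).

The proof does not use a primal-dual error bound. Gradient steps on a convex function approach its minimizers, so gradient steps on a concave function move away from its maximizers. We show that this reversed Fejér property holds approximately for the augmented Lagrangian, which is not concave, and that the errors are summable over the whole run. If the penalty parameters diverged, the iterates would converge to a point to which they can hardly get closer. That concavity makes first-order information decisive for packings is a familiar principle of rigidity theory [6].

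Section 2 states the algorithm. Section 3 contains the boundedness theorem, and Section 4 applies it to (2). Section 5 discusses what remains open.

**Notation.** The norm is Euclidean and $B(x,\delta)$ is a closed ball. The operations $\min$, $\max$ and $(\cdot)_+$ act componentwise. The columns of $\nabla g(x)$ are the gradients $\nabla g_i(x)$. The projection onto $\Omega$ is $P_\Omega$, and the normal cone to $\Omega$ at $x$ is $N(x)$. We write $A\lesssim B$ if $A\le CB$ for a constant $C$ independent of the points, multiplier estimates, penalty parameters, radii and indices that vary in the statement at hand.

## 2. Algorithm

Let $\mathcal L(x,\mu)=f(x)+\mu^Tg(x)$. Gradients of $\mathcal L$ are taken with respect to $x$. A *multiplier* at a feasible point $x^*$ is a vector $\nu\ge0$ such that $\nu^Tg(x^*)=0$ and $-\nabla\mathcal L(x^*,\nu)\in N(x^*)$.

Fix $\mu_{\max}\ge 0$. For $\rho>0$, $\bar\mu\in[0,\mu_{\max}]^m$ and $x\in\Omega$, define

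$$\mu(x)=(\bar\mu+\rho g(x))_+,\qquad u(x)=\frac{\mu(x)-\bar\mu}{\rho}=\max\{g(x),-\bar\mu/\rho\},$$

$$F(x)=f(x)+\frac{\|\mu(x)\|^2-\|\bar\mu\|^2}{2\rho},\qquad e(x)=\operatorname{dist}\big(0,\nabla F(x)+N(x)\big).$$

Thus $F$ is the Powell–Hestenes–Rockafellar augmented Lagrangian, and $\nabla F(x)=\nabla\mathcal L(x,\mu(x))$. We have

$$g(x)\le u(x),\quad u(x)_+=g(x)_+,\quad |u_i(x)|\le|g_i(x)|,\quad u_i(x)=g_i(x)\ \text{ if }\mu_i(x)>0, \tag{3}$$

and

$$F(x)=f(x)+\bar\mu^Tu(x)+\frac\rho2\|u(x)\|^2=\mathcal L(x,\mu(x))-\frac\rho2\|u(x)\|^2. \tag{4}$$

When $(\rho,\bar\mu)=(\rho_k,\bar\mu^k)$, we denote these functions by $\mu_k(\cdot)$, $u_k$, $F_k$ and $e_k$.

**ALGORITHM 2.1** Let $x^0\in\Omega$, $\bar\mu^1\in[0,\mu_{\max}]^m$, $\rho_1>0$, $r,\alpha\in(0,1)$, $\gamma>1$, $0<t_{\min}\le t_{\max}$ and $\kappa\ge0$ be given. Set $k\leftarrow1$.

**Step 1.** Choose $\varepsilon_k>0$. Starting from $z_0=x^{k-1}$, compute inner iterates that satisfy

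$$z_{j+1}=P_\Omega\big(z_j-t_j\nabla F_k(z_j)\big),\qquad t_{\min}/\rho_k\le t_j\le t_{\max}/\rho_k, \tag{5}$$

$$F_k(z_{j+1})\le F_k(z_j)-\frac{\alpha}{t_j}\|z_{j+1}-z_j\|^2. \tag{6}$$

Let $x^k$ be the first $z_j$ such that

$$e_k(z_j)\le\max\Big\{\varepsilon_k,\ \kappa\rho_k^{-3/4}\min\{1,\|\mu_k(z_j)-\bar\mu^k\|\}\Big\}. \tag{7}$$

**Step 2.** Set $\mu^{k+1}=\mu_k(x^k)$, $E_k=e_k(x^k)$ and

$$\sigma_k=\max\big\{E_k,\ \|\min\{-g(x^k),\mu^{k+1}\}\|\big\}.$$

If $\sigma_k=0$, stop: $x^k$ is a KKT point.

**Step 3.** If $k=1$ or

$$\sigma_k\le r\sigma_{k-1}, \tag{8}$$

set $\rho_{k+1}=\rho_k$. Otherwise, set $\rho_{k+1}=\gamma\rho_k$.

**Step 4.** Choose $\bar\mu^{k+1}\in[0,\mu_{\max}]^m$ with $\bar\mu_i^{k+1}=\mu_i^{k+1}$ whenever $\mu_i^{k+1}\le\mu_{\max}$. Set $k\leftarrow k+1$ and return to Step 1.

Suppose that the data have locally Lipschitz gradients. For $\rho\ge\rho_1$, the gradient of $F$ has a Lipschitz constant $\lesssim\rho$ on $\Omega$. Hence backtracking from $t_{\max}/\rho_k$ fulfils (5) and (6) with some $t_{\min}>0$ independent of $k$. We assume that $t_{\min}$ is this small.

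A step from $z$ to $z^+$, of length $s$, satisfies $z-z^+=t(\nabla F(z)+v)$ for some $v\in N(z^+)$. Consequently,

$$\rho s^2\lesssim F(z)-F(z^+),\qquad e(z^+)\lesssim\rho s. \tag{9}$$

Since $F_k$ is bounded on $\Omega$, (9) shows that Step 1 terminates.

The quantity $\sigma_k$ is the KKT residual of [4], measured by the largest Euclidean norm of its blocks, with the best multipliers for the active constraints of $\Omega$. For $\kappa=0$ and $\varepsilon_k\to0$, Algorithm 2.1 is therefore an instance of Algorithm 2.1 of [4]. For $\kappa>0$, (7) contains a relative test in the spirit of [17].

## 3. Penalty boundedness

The main theorem uses the following assumptions.

**Assumption A1.** The set $\Omega$ is a nonempty bounded polyhedron. The functions $f,g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ are concave and have locally Lipschitz gradients.

**Assumption A2.** Either $\kappa>0$, or $f,g_1,\dots,g_m$ are quadratic (possibly affine).

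**Assumption A3.** We have $\varepsilon_k\to0$, and $\varepsilon_k\le r\sigma_{k-1}$ for all large $k$.

**Assumption B.** We have $\bar\mu^k=\mu^k$ for all large $k$.

Assumption B is taken from [4]. Assumption A3 follows from Assumption A5 of [4], which requires $\varepsilon_k\to0$ and $\varepsilon_k\le\chi(\sigma_{k-1})$ with $\chi(t)=o(t)$. Assumption A1 is in force in all the lemmas below.

We use Hoffman's bound [12]: for every matrix $G$ there is a constant $H$ such that

$$\operatorname{dist}\big(y,\{x\mid Gx\le c\}\big)\le H\|(Gy-c)_+\|$$

for all $y$ and all $c$ for which the set is nonempty.

**LEMMA 3.1** *Let $x^*$ be feasible and $f^*=f(x^*)$. There exist $\delta,c_0\in(0,1]$ such that the following hold for all large $\rho$, all $\bar\mu\in[0,\mu_{\max}]^m$ and all $z\in\Omega\cap B(x^*,\delta)$. Here $\mu$, $u$ and $e$ are evaluated at $z$.*

(a) *$\mu_i=0$ if $g_i(x^*)<0$. Moreover, $N(z)\subseteq N(x^*)$, and $N(z)$ is orthogonal to $z-x^*$.*

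(b) *$-e\|z-x^*\|\le\nabla F(z)^T(z-x^*)\le\mathcal L(z,\mu)-f^*$.*

(c) *$\|u\|\lesssim(1+e)/\rho$.*

(d) *If $e\le c_0$, there is a multiplier $\nu$ at $x^*$ with $\|\mu-\nu\|\lesssim e+\|z-x^*\|$, and*

$$\mathcal L(z,\mu)-f^*\lesssim\|u\|(\|u\|+e).$$

*Proof* For small $\delta$, the constraints that are inactive at $x^*$, including those of $\Omega$, are uniformly inactive on $B(x^*,\delta)$. This gives (a). The first inequality of (b) follows from the orthogonality in (a). The second follows from the concavity of $\mathcal L(\cdot,\mu)$, because $\mathcal L(x^*,\mu)=f^*$.

For (c), we show that, for $z\in\Omega$ near $x^*$,

$$\|g(z)_+\|\lesssim\operatorname{dist}\big(0,\nabla g(z)g(z)_++N(z)\big). \tag{10}$$

The argument is the usual one for the pseudonormality of concave constraints [3]. If (10) fails, there is a sequence $z_l\to x^*$ along which $N(z_l)$ is a fixed cone $N$ and $g(z_l)_+/\|g(z_l)_+\|$ tends to a unit vector $v\ge 0$ with $-\nabla g(x^*)v\in N$. By concavity and (a),

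$$v^Tg(z_l)\le v^Tg(x^*)+(\nabla g(x^*)v)^T(z_l-x^*)\le0.$$

However, $v_i>0$ implies $g_i(z_l)>0$ for large $l$, a contradiction. Since $\|\mu-\rho g(z)_+\|\le\|\bar\mu\|$, (10) gives $\rho\|g(z)_+\|\lesssim1+e$. Now (c) follows from $\|u\|\le\|g(z)_+\|+\|\bar\mu\|/\rho$.

For (d), let $J=\{i\mid\mu_i>0\}$ and $N=N(z)$. Define

$$\Lambda=\{\nu\ge0\mid\nu_i=0\text{ for }i\notin J,\ -\nabla\mathcal L(x^*,\nu)\in N\},\qquad q=\operatorname{dist}\big(0,\nabla\mathcal L(x^*,\mu)+N\big).$$

By (a), the elements of $\Lambda$ are multipliers at $x^*$. By (c), $\|\mu\|\lesssim1$, so $q\lesssim e+\|z-x^*\|$.

If $\Lambda$ is empty, the closed polyhedron $\nabla f(x^*)+\operatorname{cone}\{\nabla g_i(x^*)\mid i\in J\}+N$ has a positive distance from the origin, and $q$ is at least this distance. There are finitely many pairs $(J,N)$, so $\Lambda\ne\emptyset$ if $\delta$ and $c_0$ are small. Let $\nu$ be the projection of $\mu$ onto $\Lambda$. Hoffman's bound gives $\|\mu-\nu\|\lesssim q$. This proves the first assertion of (d) and shows that $\|\nu\|\lesssim1$.

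By concavity, the function

$$\varphi(y)=f^*+\nabla\mathcal L(x^*,\nu)^T(y-x^*)-\mathcal L(y,\nu)$$

is nonnegative. Its gradient vanishes at $x^*$ and has a Lipschitz constant $M>0$ on $B(x^*,2)$, which may be taken independent of $\nu$. Evaluating $\varphi$ at $z-\nabla\varphi(z)/M$ yields $\|\nabla\varphi(z)\|^2\le2M\varphi(z)$. Moreover,

$$\nabla\mathcal L(x^*,\mu)-\nabla\mathcal L(z,\mu)=\nabla\varphi(z)+(\nabla g(x^*)-\nabla g(z))(\mu-\nu).$$

Hence $\|\mu-\nu\|\lesssim q\lesssim e+\sqrt{\varphi(z)}+\delta\|\mu-\nu\|$. After reducing $\delta$, the last term may be dropped. By (a), $\varphi(z)=f^*-\mathcal L(z,\nu)$. Since $g_i(z)=u_i$ for $i\in J$, we obtain, for some constant $C$,

$$\mathcal L(z,\mu)-f^*=(\mu-\nu)^Tu-\varphi(z)\le C\big(e+\sqrt{\varphi(z)}\big)\|u\|-\varphi(z)\le Ce\|u\|+\frac{C^2}{4}\|u\|^2.\qquad∎$$

The next two lemmas are needed only for quadratic data. The first provides a direction, close to the radial one, along which no function of the problem increases to first order.

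**LEMMA 3.2** *Let $\varphi_i(y)=a_i^Ty-\frac12\|A_iy\|^2$ for $i=1,\dots,q$. For every $y$ with $\|y\|\le1$, there exists $w$ such that*

$$\|w-y\|\lesssim\max_i\varphi_i(y)_+\qquad\text{and}\qquad\nabla\varphi_i(y)^Tw\le0\ \text{ for all }i.$$

*Proof* Let $\omega=\max_i\varphi_i(y)_+$. If $\omega=0$, take $w=y$. Otherwise, let $\beta>1$ be a constant to be chosen. One of the $q+1$ intervals $(\beta^j\omega,\beta^{j+1}\omega]$, $j=0,\dots,q$, contains none of the numbers $\|A_iy\|$. Let $\tau$ be its left endpoint, and let $S=\{i\mid\|A_iy\|\le\tau\}$. Consider the linear system

$$A_iw=0,\ \ a_i^Tw\le0\quad(i\in S),\qquad a_i^Tw\le\tfrac12\|A_iy\|^2\quad(i\notin S).$$

It is satisfied by $w=0$. Its violation at $w=y$ is $\lesssim\tau$, because $a_i^Ty\le\omega+\frac12\|A_iy\|^2$ and $\omega\le\tau$. By Hoffman's bound, it has a solution with $\|w-y\|\le H\tau\le H\beta^q\omega$, where $H$ depends only on the $a_i$ and $A_i$.

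For $i\in S$, we have $\nabla\varphi_i(y)^Tw=a_i^Tw\le0$. For $i\notin S$, we have $\|A_iy\|>\beta\tau$ and

$$\nabla\varphi_i(y)^Tw=a_i^Tw-(A_iy)^TA_iw\le-\tfrac12\|A_iy\|^2+H\tau\|A_i\|\,\|A_iy\|.$$

This is nonpositive if $\beta\ge2H\max_i\|A_i\|$. ∎

The second lemma bounds the length of an inner run, uniformly in $\rho$. Its proof adapts the talweg argument of D'Acunto and Kurdyka [7]; see also [5,14]. We use two standard facts [10]. First, a semialgebraic family of nonempty sets has a semialgebraic selection. Second, for a semialgebraic family of real functions on intervals, there is an integer $N_0$ such that each member is $C^1$ and monotone on each interval left after deleting at most $N_0$ points.

**LEMMA 3.3** *Let $f$ and $g$ be quadratic, and let $\rho\ge\rho_1$, $\bar\mu\in[0,\mu_{\max}]^m$, $x^*\in\Omega$ and $T>0$. If $z_0,\dots,z_q\in\Omega\cap B(x^*,T)$ are consecutive iterates of (5) and (6) for these $\rho$ and $\bar\mu$, then $\sum_j\|z_{j+1}-z_j\|\lesssim T$.*

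*Proof* Let $s_j=\|z_{j+1}-z_j\|$ and $v_j=F(z_j)$. We may assume that all $s_j>0$, so that the $v_j$ decrease strictly. For $v$ in the interval $F(\Omega\cap B(x^*,T))$, define

$$\psi(v)=\min\{e(z)\mid z\in\Omega\cap B(x^*,T),\ F(z)=v\}.$$

The minimum is attained because $e$ is lower semicontinuous. Choose a minimizer $\theta(v)$ that is semialgebraic in $(v,\rho,\bar\mu,x^*,T)$.

Delete from the interval its endpoints and a uniformly bounded number of other points, so that the following hold on each remaining open interval $I$: the function $\psi$ and the coordinates of $\theta$ are $C^1$ and monotone, and $\theta$ stays in the relative interior of one face of $\Omega$. (For the last property, apply the second fact to the index of the face.) On $I$, the derivative $\theta'$ is orthogonal to $N(\theta)$, so $1=\nabla F(\theta)^T\theta'\le\psi\|\theta'\|$. Therefore,

$$\int_I\frac{dv}{\psi(v)}\le\int_I\|\theta'(v)\|\,dv\le2nT. \tag{11}$$

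Each deleted point belongs to at most two intervals $[v_{j+1},v_j]$, and each step has length at most $2T$. It remains to consider, for a fixed $I$, the consecutive indices $j_0,\dots,j_1$ with $[v_{j+1},v_j]\subset I$. Let $h_j$ be the integral of $1/\psi$ over $[v_{j+1},v_j]$.

If $\psi$ is nonincreasing on $I$, then $\psi\le e(z_{j+1})\lesssim\rho s_j$ on $[v_{j+1},v_j]$, and (9) gives $s_j\lesssim h_j$. If $\psi$ is nondecreasing and $j>j_0$, then $\psi\le e(z_j)\lesssim\rho s_{j-1}$ there, so

$$2s_j-s_{j-1}\le s_j^2/s_{j-1}\lesssim h_j.$$

In both cases, summation gives $\sum_{j=j_0}^{j_1}s_j\lesssim T$, by (11) and $s_{j_0}\le2T$. ∎

We can now bound the amount by which one inner step may approach a feasible point.

**LEMMA 3.4** *Let $x^*$, $f^*$ and $\delta$ be as in Lemma 3.1, and fix $K>0$. For all large $\rho$, all $\bar\mu\in[0,\mu_{\max}]^m$ and all $z\in\Omega\cap B(x^*,\delta)$ with $F(z)\le f^*+K/\rho$, we have*

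$$F(z)-f^*+\frac\rho4\|u(z)\|^2\lesssim\frac{e(z)^2}{\rho}. \tag{12}$$

*If, in addition, a step (5), (6) of length $s$ leads from $z$ to $z^+\in B(x^*,\delta)$, then*

$$\|z-x^*\|^2-\|z^+-x^*\|^2\lesssim s^2+s\|u(z^+)\|+\frac{\|u(z^+)\|^2}{\rho}. \tag{13}$$

*If $f$ and $g$ are quadratic, the last term of (13) may be omitted.*

*Proof* We first observe that

$$\mathcal L(z,\mu(z))-f^*\lesssim\|u(z)\|^2+\|u(z)\|e(z)+e(z)^2/\rho. \tag{14}$$

If $e(z)\le c_0$, this follows from Lemma 3.1(d). Otherwise, (4) and Lemma 3.1(c) bound the left-hand side by a multiple of $(1+e(z)^2)/\rho\lesssim e(z)^2/\rho$. Inequality (12) follows from (4), (14) and Young's inequality, for large $\rho$.

Write $z-z^+=t(\nabla F(z)+v)$ with $v\in N(z^+)$. Since $v^T(z^+-x^*)=0$,

$$\|z-x^*\|^2-\|z^+-x^*\|^2=s^2+2t\,\nabla F(z)^T(z^+-x^*). \tag{15}$$

Both $\nabla\mathcal L(\cdot,\mu(z))$ and $\mu(\cdot)$ have Lipschitz constants $\lesssim\rho$ on $\Omega$. By Lemma 3.1(b) and (3), for some constant $C$,

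$$\begin{aligned}
\nabla F(z)^T(z^+-x^*)&\le\mathcal L(z,\mu(z))-f^*+\nabla\mathcal L(z,\mu(z))^T(z^+-z)\\
&\le\mathcal L(z^+,\mu(z))-f^*+C\rho s^2\\
&\le\mathcal L(z^+,\mu(z^+))-f^*+(\mu(z)-\mu(z^+))^Tu(z^+)+C\rho s^2.
\end{aligned}$$

Apply (14) at $z^+$ and use $e(z^+)\lesssim\rho s$ and $t\lesssim1/\rho$. Then (15) gives (13).

Now let the data be quadratic. Apply Lemma 3.2, with $y=z-x^*$, to $f-f^*$ and to all the constraints that are active at $x^*$, including those of $\Omega$. We obtain $w$ such that $\nabla F(z)^Tw\le0$, $v^Tw\le0$ and

$$\|z-x^*-w\|\lesssim\omega(z),\qquad\text{where }\ \omega(x)=(f(x)-f^*)_++\|g(x)_+\|.$$

Thus $(z-z^+)^Tw\le0$, and

$$\|z-x^*\|^2-\|z^+-x^*\|^2\le2(z-z^+)^T(z-x^*-w)\lesssim s\,\omega(z)\lesssim s^2+s\,\omega(z^+).$$

By (3) and (4), $\omega(z^+)\lesssim\|u(z^+)\|+(F(z^+)-f^*)_+$. By the hypothesis on $F(z)$, (12) and (9),

$$(F(z^+)-f^*)_+\lesssim\min\{1,e(z^+)^2\}/\rho\le e(z^+)/\rho\lesssim s.$$

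This proves the last assertion. ∎

We turn to the outer iterations. Put $u^k=u_k(x^k)$ and $V_k=\|u^k\|$. Suppose that Assumptions A3 and B hold and that $\rho_k\to\infty$. Let $k_1<k_2<\cdots$ be the iterations at which (8) fails. We omit the first few, so that $\rho_k\ge2$, $\varepsilon_k\le r\sigma_{k-1}$ and $\bar\mu^k=\mu^k$ for $k\ge k_1-1$. Define

$$I_l=\{k_l,\dots,k_{l+1}-1\},\qquad R_l=\rho_{k_l}.$$

Then $R_{l+1}=\gamma R_l$, and $\rho_k=\gamma R_l$ for $k\in I_l\setminus\{k_l\}$.

**LEMMA 3.5** *In this situation,*

$$\sigma_k\le(1+\kappa)R_l^{1/4}V_{k_l}\,r^{k-k_l}\qquad\text{for }k\in I_l\cup\{k_l-1\}, \tag{16}$$

*and*

$$\sum_{k\in I_l}V_k\lesssim(\log R_l)\max_{k\in I_l}V_k. \tag{17}$$

*Proof* By (3), $\|\min\{-g(x^k),\mu^{k+1}\}\|\le V_k$; this is Lemma 2.2 of [4]. For $k=k_l$, we have $\sigma_k>r\sigma_{k-1}\ge\varepsilon_k$. By (7), either $\sigma_k\le V_k$ or $\sigma_k=E_k\le\kappa R_l^{1/4}V_k$. Since (8) fails at $k_l$ and holds at the other indices of $I_l$, (16) follows.

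Let $M=\max_{k\in I_l}V_k$. Remove the first

$$\big\lceil\log\big((1+\kappa)R_l^{1/4}\big)/\log(1/r)\big\rceil$$

indices of $I_l$. They contribute $\lesssim M\log R_l$ to the sum. On the remaining set $I'$, the penalty parameter is constant and $\sum_{k\in I'}\sigma_k\le M/(1-r)$.

Fix a component $i$. Let $k'$ be the first index of $I'$, if any, with $\mu_i^{k'+1}<-g_i(x^{k'})$. Before $k'$, or throughout $I'$ if there is no such index, we have $|u_i^k|\le|g_i(x^k)|\le\sigma_k$. At $k'$, we have $|u_i^{k'}|\le M$ and $\mu_i^{k'+1}\le\sigma_{k'}$. After $k'$, we have $(u_i^k)_+\le\sigma_k$, and the sum of the numbers $u_i^k=(\mu_i^{k+1}-\mu_i^k)/\rho_k$ telescopes to at least $-\sigma_{k'}$. Using $|a|=2a_+-a$, we obtain $\sum_{k\in I'}|u_i^k|\lesssim M$. ∎

**THEOREM 3.1** *Suppose that Algorithm 2.1 generates an infinite sequence and that Assumptions A1–A3 and B hold. Then $\{\rho_k\}$ is bounded.*

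*Proof* Suppose that $\rho_k\to\infty$. The constants below may depend on the run, but not on $k$, $l$, $L$ or $T$.

*Part 1: the function values converge.* By Assumption B, $V_k\lesssim1/\rho_k$. Lemma 3.5 then gives $\sigma_k\to0$ and $\sum_kV_k<\infty$. In particular, all limit points of $\{x^k\}$ are feasible.

The $i$th constraint contributes nothing to $F_{k+1}(x^k)$ if $\mu_i^{k+1}=0$, since then $g_i(x^k)\le0$. Otherwise, by (3), it contributes at most $\mu_i^{k+1}g_i(x^k)+\rho_{k+1}(u_i^k)^2/2$. Hence

$$F_{k+1}(x^{k+1})\le F_{k+1}(x^k)\le\mathcal L(x^k,\mu^{k+1})+\frac{\rho_{k+1}}2V_k^2=F_k(x^k)+\frac{\rho_k+\rho_{k+1}}2V_k^2. \tag{18}$$

The last term is $\lesssim V_k$, and so it is summable. Also, $F_k(x^k)-f(x^k)\to0$. It follows that $F_k(x^k)$ converges to a number $f^*$, and that $f=f^*$ at every limit point.

The set of limit points is compact. Therefore, finitely many of the balls of Lemma 3.1, centred at limit points, together contain $x^k$ for all large $k$. Let $\Delta=\max\{1,\operatorname{diam}\Omega\}$. By Lemma 3.1(b) and (d), for large $k$,

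$$-\Delta E_k\le\mathcal L(x^k,\mu^{k+1})-f^*\lesssim V_k(V_k+E_k). \tag{19}$$

By (18), (19) and (6), there is $K>0$ such that $F_k(z)\le f^*+K/\rho_k$ for all inner iterates $z$ of iteration $k$, when $k$ is large. Thus Lemma 3.4 applies to any of these iterates that lie in one of the balls. Moreover,

$$e_k(x^{k-1})\lesssim E_{k-1}+\|\min\{-\rho_kg(x^{k-1}),\mu^k\}\|\lesssim\rho_k\sigma_{k-1}.$$

So (12) gives $F_k(x^{k-1})-f^*\lesssim\rho_k\sigma_{k-1}^2$. Define

$$W_k=\sqrt{(f^*-F_k(x^k))_+/\rho_k}.$$

By (9), the lengths $s_j=\|z_{j+1}-z_j\|$ of the steps of iteration $k$ satisfy

$$\sum_js_j^2\lesssim\sigma_{k-1}^2+W_k^2,\qquad\sum_{j:\,F_k(z_j)\le f^*}s_j^2\lesssim W_k^2. \tag{20}$$

From now on, $x^*$ is a fixed limit point and $\delta$ is its radius in Lemma 3.1. Because of the warm start, the inner iterates of successive outer iterations form a single sequence. A *string* is a finite list of consecutive members of this sequence.

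*Part 2: the reversed Fejér inequality.* Let $\eta_L=\sum_{l\ge L}R_l^{-1/4}\log R_l$, so that $\eta_L\to0$. Let $L$ be large, and suppose that $T>0$ satisfies

$$V_k\le C_1T/\sqrt{\rho_k}\quad\text{and}\quad f^*-\mathcal L(x^k,\mu^{k+1})\le TE_k\qquad\text{for all }k\ge k_L. \tag{21}$$

We claim that every string $y_0,\dots,y_q$ that comes from iterations $k\ge k_L$ and lies in $B(x^*,\min\{\delta,T\})$ satisfies

$$\|y_0-x^*\|^2-\|y_q-x^*\|^2\lesssim\eta_LT^2, \tag{22}$$

with a constant that may depend on $C_1$.

Let $D_k$ be the sum of the left-hand sides of (13) over the steps of the string that belong to iteration $k$. For any such step, from $z$ to $z^+$, (12) and (9) give

$$\|u_k(z^+)\|\lesssim s+\sqrt{(f^*-F_k(z^+))_+/\rho_k}\le s+W_k. \tag{23}$$

If the data are quadratic, the step contributes $\lesssim s^2+sW_k$, by Lemma 3.4. Then (20) and Lemma 3.3 give $D_k\lesssim\sigma_{k-1}^2+W_k^2+TW_k$.

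If $\kappa>0$, we distinguish three kinds of steps.

* A step with $F_k(z^+)\ge f^*$ contributes $\lesssim s^2$, by (13) and (23).
* The step with $F_k(z)>f^*>F_k(z^+)$, if there is one, and the last step of iteration $k$ each contribute $\lesssim s^2+W_k^2$.
* For any other step, $F_k(z)\le f^*$ and $z^+$ violates (7). Hence either $e_k(z^+)>\kappa\rho_k^{1/4}\|u_k(z^+)\|$ or $e_k(z^+)>\kappa\rho_k^{-3/4}$. Using Lemma 3.1(c) in the second case, we get in both cases
$$\|u_k(z^+)\|\lesssim\rho_k^{-1/4}e_k(z^+)\lesssim\rho_k^{3/4}s.$$
By (13), the step contributes $\lesssim\rho_k^{3/4}s^2$.

By (20), under either alternative of Assumption A2,

$$D_k\lesssim\sigma_{k-1}^2+TW_k+\rho_k^{3/4}W_k^2. \tag{24}$$

Let $l\ge L$ and $M_l=T/\sqrt{R_l}$. By (21) and (16), $\sigma_k\lesssim TR_l^{-1/4}r^{k-k_l}$ for $k\in I_l\cup\{k_l-1\}$. By (4) and (21), for $k\in I_l$,

$$W_k\le V_k+\sqrt{T\sigma_k/\rho_k}\lesssim V_k+M_l\,r^{(k-k_l)/2}.$$

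Hence $W_k\lesssim M_l$ and, by (17), $\sum_{k\in I_l}W_k\lesssim M_l\log R_l$. The sum of the right-hand side of (24) over $I_l$ is therefore at most a multiple of

$$T^2R_l^{-1/2}+\big(T+R_l^{3/4}M_l\big)M_l\log R_l\lesssim T^2R_l^{-1/4}\log R_l.$$

Summing over $l\ge L$ proves (22).

*Part 3: the inner iterates converge to $x^*$.* Let $T_L$ be the supremum of $\|z-x^*\|$ over all inner iterates of the iterations $k\ge k_L$, including the starting point $x^{k_L-1}$. The sequence $\{T_L\}$ is nonincreasing. Suppose that $T_L>\xi$ for all $L$, where $0<\xi\le\delta$.

Since $x^*$ is a limit point, the iterates travel infinitely often from outside $B(x^*,\xi)$ to $B(x^*,\xi/4)$. By (20), the step lengths tend to zero. Hence there are arbitrarily late strings in $B(x^*,\xi)$ with $\|y_0-x^*\|\ge\xi/2$ and $\|y_q-x^*\|\le\xi/4$.

By (19) and $V_k\lesssim1/\rho_k$, condition (21) holds with $T=\Delta$. So (22) gives $\xi^2\lesssim\eta_L\Delta^2$ for all large $L$, which is false. Thus $T_L\to0$.

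*Part 4: the contradiction.* Take $L$ large and put $T=T_L\le\delta$. For $k\ge k_L$, both $x^{k-1}$ and $x^k$ lie in $B(x^*,T)$. The second inequality of (21) holds by Lemma 3.1(b). We verify the first.

By Lemma 3.1(d), applied to $x^{k-1}$ with the parameters of iteration $k-1$, there is a multiplier $\nu$ at $x^*$ with $\|\mu^k-\nu\|\lesssim E_{k-1}+T$. We have $\|\nu\|\lesssim1$ and $\nabla\mathcal L(x^*,\nu)^T(x^k-x^*)\ge0$. Hence, for some constant $C$,

$$f(x^k)+\nu^Tu^k\ge\mathcal L(x^k,\nu)\ge f^*-CT^2.$$

On the other hand, $\mathcal L(x^k,\mu^{k+1})=f(x^k)+(\mu^k)^Tu^k+\rho_kV_k^2$. Subtracting and using (19), we get

$$\rho_kV_k^2\lesssim T^2+V_k(V_k+T+E_k+E_{k-1}).$$

Since $\rho_k$ is large, this implies

$$V_k\lesssim\frac{T}{\sqrt{\rho_k}}+\frac{\sigma_k+\sigma_{k-1}}{\rho_k}. \tag{25}$$

Take $k=k_l$ with $l\ge L$. By (16), the last term of (25) is $\lesssim R_l^{-3/4}V_{k_l}$ and can be absorbed in the left-hand side. Thus $V_{k_l}\lesssim T/\sqrt{R_l}$. By (16) again, $\sigma_k\lesssim T$ for all $k\in I_l\cup\{k_l-1\}$. In particular, $T>0$, because the algorithm does not stop. Now (25) gives the first inequality of (21), with $C_1$ independent of $L$.

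Apply (22) to a string that starts at any inner iterate of an iteration $k\ge k_L$, and let its end tend to $x^*$. Taking the supremum over the starting points, we obtain

$$0<T_L^2\lesssim\eta_LT_L^2$$

for all large $L$. This contradicts $\eta_L\to0$. ∎

**COROLLARY 3.1** *Under the hypotheses of Theorem 3.1, $\rho_k$ is constant and $\sigma_k\le r\sigma_{k-1}$ for all large $k$. The sequence $\{\mu^k\}$ converges, and every limit point of $\{x^k\}$ is a KKT point with multiplier $\lim_k\mu^k$.*

*Proof* The first assertion follows from Theorem 3.1 and Step 3. For large $k$, the increments $(\mu_i^{k+1}-\mu_i^k)_+\le\rho_k\sigma_k$ are summable. Since $\mu^k\ge0$, the multipliers converge. The KKT conditions follow from $\sigma_k\to0$, because $N(\cdot)$ has a closed graph. ∎

*Remark* The inner solver, together with Assumptions A3 and B, does not ensure boundedness on general problems. Take $f(x)=x^3$, $g(x)=-x^2$, $\Omega=[0,1]$, $\kappa=0$, $t_{\max}\le\rho_1/6$ and $x^0=\bar\mu^1=\mu_{\max}=1$.

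Suppose that $x^{k-1}>0$ and $\bar\mu^k>0$. Then $F_k'(z)=z(3z-2\mu_k(z))$ has a single positive root $\zeta=2\mu_k(\zeta)/3$. Every step satisfies $z^+\ge z/2$, and $z^+\ge z$ if $z\le\zeta$. So the inner iterates stay in $[\min\{x^{k-1},\zeta/2\},1]$, where $e_k$ vanishes only at $\zeta$. If $\varepsilon_k$ is small enough, we obtain $0<\mu^{k+1}/2\le x^k\le\mu^{k+1}$.

With such tolerances, the multipliers decrease, Assumption B holds, and

$$\sigma_k\ge(\mu^{k+1})^2/4>0,\qquad\bar\mu^k\le\mu^{k+1}(1+\rho_k\mu^{k+1}).$$

If $\{\rho_k\}$ were bounded, the first inequality would make $\mu^k$ tend to zero geometrically. The product of the factors $1+\rho_k\mu^{k+1}$ would then be finite, and the second inequality would keep $\mu^k$ away from zero. Hence $\rho_k\to\infty$.

## 4. Packing problems

To write (2) in the form (1), set $x=(p_1,\dots,p_{n_p},d)$ and

$$f(x)=-d,\qquad g_{ij}(x)=d-\|p_i-p_j\|^2,\qquad\Omega=Q^{n_p}\times[-1,d_{\max}], \tag{26}$$

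where $d_{\max}>(\operatorname{diam}Q)^2$. The bounds on $d$ do not change the solutions. The functions are concave and quadratic, and

$$\frac{\partial F}{\partial d}(x)=-1+\sum_{i<j}\mu_{ij}(x). \tag{27}$$

**THEOREM 4.1** *Let $Q$ be any nonempty polytope. Apply Algorithm 2.1 to (26), with $\mu_{\max}>1$, any $\kappa\ge0$ and tolerances that satisfy Assumption A3. Then, for all $x^0$, $\bar\mu^1$ and $\rho_1$, one of the following holds: the algorithm stops at a KKT point, or $\{\rho_k\}$ is bounded and $\sigma_k\le r\sigma_{k-1}$ for all large $k$.*

*Proof* Suppose that $\rho_k\to\infty$. By (7), $E_k\to0$. If $d^k=-1$, then $g_{ij}(x^k)\le-1$ for all $i<j$, so $\mu^{k+1}=0$ once $\rho_k\ge\mu_{\max}$. If $d^k>-1$, the last component of every vector of $N(x^k)$ is nonnegative, and (27) gives $\sum_{i<j}\mu_{ij}^{k+1}\le1+E_k$. Since $\mu_{\max}>1$, Assumption B holds. This contradicts Theorem 3.1. ∎

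The conclusion is reversed if the subproblems are solved globally. Global solutions with disjoint sets of multipliers are a known cause of divergence; see Dolgopolik [9]. In (2), relabelling the points produces an obstruction of this kind.

**PROPOSITION 4.1** *Suppose that $Q$ contains more than one point, $n_p\ge n_d+2$, $\mu_{\max}\ge1$ and $\sum_{i<j}\bar\mu_{ij}^1\le1$. Replace Step 1 by the choice of a global minimizer $x^k$ of $F_k$ on $\Omega$. Then the algorithm, applied to (26), never stops, and $\rho_k\to\infty$.*

*Proof* If $d^k>-1$, then $\sum_{i<j}\mu_{ij}^{k+1}\le1$ by (27). If $d^k=-1$, then $\mu^{k+1}\le\bar\mu^k$. By induction, the components of $\bar\mu^k$ add up to at most one for every $k$.

Suppose that the algorithm stops or that $\{\rho_k\}$ is bounded. Taking the last iteration or the limit of a subsequence, we obtain $\rho>0$, a vector $\bar\mu\ge0$ with $\sum_{i<j}\bar\mu_{ij}\le1$, and a global minimizer $\bar x$ of the corresponding $F$ that is feasible for (26). Feasibility gives $\mu(\bar x)\le\bar\mu$ and $\bar d<d_{\max}$. By (27), the latter implies $\sum_{i<j}\mu_{ij}(\bar x)\ge1$. Hence $\mu(\bar x)=\bar\mu\ne0$ and $F(\bar x)=f(\bar x)$.

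Fix $(i,j)$ with $\bar\mu_{ij}>0$. Every feasible $x$ satisfies

$$f(\bar x)=F(\bar x)\le F(x)\le f(x),$$

and the last inequality is strict if $g_{ij}(x)<0$. Thus $\bar x$ solves (2), and so $\bar d>0$. Every relabelling $x$ of $\bar x$ is feasible and has the same objective value, so it satisfies $g_{ij}(x)=0$. Consequently, all pairs of points of $\bar x$ are at the same positive distance. This is impossible for more than $n_d+1$ points in $\mathbb R^{n_d}$. ∎

## 5. Final remarks

Under Assumptions A1–A3, the penalty parameters of Algorithm 2.1 can diverge only if the safeguards act infinitely often. For packing in a polytope, a safeguard greater than one rules out divergence, despite free points and redundant contacts. Theorem 4.1 and Proposition 4.1 show that boundedness on these problems depends on the inner solver, so that it cannot be deduced from the stopping criterion of the subproblems alone.

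The results are qualitative. They give no estimate of the final penalty parameter, and they do not assert that the limit points are minimizers. We do not know whether $\kappa=0$ is admissible for all concave data, or whether Theorem 3.1 extends to active-set Newtonian solvers such as the one used in [4]. Containers described by nonconcave constraints, including the Rosenbrock level set of [4], are not covered. The Lagrangian need not be concave in that case, and a different argument would be required.
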